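# Heavy-Tailed Whiteout: When Noise Injection Regularizes Fixed-Depth Neural Networks with Arbitrary Widths and Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise injection (NI) is meant to keep large neural networks (NNs) from over-fitting small samples. We ask when it does so without any bound on the widths or the weights. We study binary classifiers of fixed depth with $p$ inputs rescaled to $[1/2,1]$. Every edge carries independent noise, which stays on at prediction time. The noise is additive in sigmoidal NNs and multiplicative, biases included, in ReLU NNs.

With Cauchy noise, we prove that every such NN is exactly a mixture of programs whose expected size is bounded in terms of the depth and the noise scale alone. Its output probability is $l_\infty$-Lipschitz with a dimension-free constant. The gap between training and test error on $n$ cases is $O(\sqrt{\log p/n})$, uniformly over all widths and weights, and this order is attained. With mean-zero noise, including the adaptive Gaussian noise of whiteout, NNs of depth three can memorize arbitrary labels.

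For additive noise $e$ with a fixed symmetric atomless law, we find the exact boundary. The gap vanishes at every fixed depth if and only if $\inf_{t\ge1}t\,\mathrm E\min(e^2/t^2,1)>0$. For whiteout with a positive ridge term and Student-$t$ noise, the boundary in both models is one degree of freedom.

## I. Introduction

A NN with many more parameters than training cases can fit meaningless labels, and NI is a standard remedy. NI regularization techniques (NIRTs) include dropout [2], dropconnect [3] and shakeout [4]. Li and Liu [1] introduced whiteout, which perturbs an edge of weight $w$ by Gaussian noise of variance $\sigma_0^2|w|^{-\gamma}+\lambda$. They wanted noise to make a deep NN sparse, insensitive to small input changes, and able to generalize from few cases despite irrelevant inputs. We ask whether noise can force these properties on all NNs of a given depth. The answer depends on the tail of the noise.

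### A. Existing work on guarantees for NIRTs

The usual justification of a NIRT identifies a penalty through a second-order expansion of the loss [5], [6]. Li and Liu obtain bridge and lasso penalties this way in generalized linear models. Their convergence proofs treat one hidden layer and restrict both its width and the output weights.

Standard uniform generalization bounds depend on the number of parameters [7] or on norms of the weights [8], [9]. The closest norm-based results are those of Barron and Klusowski [10] and Theisen et al. [11]. They sparsify a ReLU NN by sampling paths, with an error proportional to a path norm.

Bounds for noisy NNs have the same two kinds of dependence. The dropout bound of Gao and Zhou [12] contains weight norms. PAC-Bayes bounds [13] contain a divergence that depends on the weights. Fathollah Pour and Ashtiani [14] remove the norms for sigmoid NNs with Gaussian noise, but their bound grows with the number of parameters.

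Yuan et al. [15] trained NNs with $\alpha$-stable input noise. They observed sparser weights and recommended $\alpha\approx1$ on empirical grounds. Wan et al. [16] study the compressibility of two-layer mean-field NNs when stable noise is added to the optimizer's iterates. Neither paper bounds the capacity of all noisy NNs.

### B. Contributions

All results concern the two models of Section II, with the noise present at prediction time.

1. With Cauchy noise, we represent every NN exactly as a mixture of programs of bounded expected size (Theorem 1). We also bound its sensitivity independently of the input dimension (Theorem 2).
2. At fixed depth and Cauchy noise scale, we show that the worst-case generalization gap has order $\min(1,\sqrt{\log p/n})$ (Theorem 3). To our knowledge, this is the first uniform bound for a NIRT in deep ReLU NNs that involves neither the widths nor the weights.
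3. We show that no mean-zero edge noise has such a guarantee, however its law adapts to the weight of the edge (Theorem 4).
4. We characterize the fixed symmetric atomless laws that regularize sigmoidal NNs (Theorem 5). For the Student-$t$ version of whiteout with $\lambda>0$, we locate the threshold in both models (Corollary 1).

Section II defines the models. Section III treats sparsity and sensitivity, and Section IV treats convergence of the loss. Section V discusses limitations. The proofs are in the appendices.

## II. Noise Injection with General Tails

Inputs are $\mathbf x\in[1/2,1]^p$ with $p\ge2$, and labels are $y\in\{0,1\}$. Any bounded features can be rescaled to this range.

A NN $W$ is a finite directed acyclic graph with a nonzero real weight $w_{jk}$ on each edge $j\to k$. Its sources are the input nodes $h_i=x_i$ and a constant node $h_0=x_0=1$. It has one output node. The depth of a node is the number of edges on the longest path ending there, and the depth of $W$ is that of its output node.

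The edges carry independent noises $e_{jk}$ with laws $\mu_{w_{jk}}$. The noise is *fixed* if $\mu_w$ does not depend on $w$, and *adaptive* otherwise. The letters $C$ and $c$ without subscripts or arguments denote positive absolute constants.

### A. Additive noise in sigmoidal NNs

Let $\phi$ be nondecreasing, with limits $0$ at $-\infty$ and $1$ at $+\infty$. With arbitrary real biases $b_k$, the *additive model* is

$$u_k=b_k+\sum_j w_{jk}(h_j+e_{jk}),\qquad h_k=\phi(u_k).\tag{1}$$

### B. Multiplicative noise in ReLU NNs

The *multiplicative model* is

$$u_k=\sum_j w_{jk}h_j(1+e_{jk}),\qquad h_k=u_k^+=\max(u_k,0).\tag{2}$$

Here the bias is the weight $w_{0k}$, and it is perturbed like every other weight.

Some restriction on zero inputs is needed in (2), because multiplicative noise leaves them unchanged. If the $p$ unit vectors were allowed as inputs, a single node with small noise could fit arbitrary labels on them.

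In both models, the noisy NN predicts $1\{u_{\rm out}>0\}$. We write

$$f_W(\mathbf x)=\Pr(u_{\rm out}>0).$$

### C. Specification of the noise

**Definition 1 (Cauchy-type noise).** Let $0<\sigma\le1$. The noise is of *Cauchy type with scale $\sigma$* if $e_{jk}=\sigma_{jk}\zeta_{jk}$, where the $\zeta_{jk}$ are independent standard Cauchy variables and $\sigma_{jk}\ge\sigma$. The scales may depend on the weights. They may also be random, independently of the $\zeta_{jk}$. The noise is *plain Cauchy* if every $\sigma_{jk}$ equals $\sigma$.

A weighted sum of independent standard Cauchy variables is Cauchy, with the $l_1$ norm of the weights as its scale. This fact, familiar from $l_1$ sketching [17], is the source of sparsity below.

## III. Justification of Cauchy Noise for Regularization

### A. Regularization effects

**Definition 2 (Programs).** A *program* $g$ of size $|g|=t$ is a list of $t$ instructions. Each instruction produces a real number in one of four ways:

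- it reads a coordinate of $\mathbf x$;
- it loads a real constant;
- it adds, subtracts or multiplies two earlier numbers;
- it evaluates "if $v_1>v_2$ then $v_3$ else $v_4$" on earlier numbers.

The output $g(\mathbf x)$ is $1$ if the last number is positive, and $0$ otherwise.

A program of size $t$ reads at most $t$ features. The first step toward small programs is to simulate a noisy node from a few samples of its parents.

**Lemma 1 (Exact simulation of a Cauchy node).** Let $0<\sigma\le1$, $N=\lceil2/\sigma^2\rceil+1$ and $\eta=\sigma^2/18$. A *seed* consists of a variable $T$ with $\Pr(T=t)=\eta(1-\eta)^{t-1}$ for $t\ge1$, independent standard Cauchy variables $z_1,\dots,z_T$, and $T$ independent uniform variables.

There is a procedure that takes a seed and $NT$ numbers in $[-1,1]$, called *coins*, and returns some $Z\in\{z_1,\dots,z_T\}$ in $O(NT)$ instructions. If the coins are i.i.d. with mean $m$ and independent of the seed, then $Z$ is exactly Cauchy with location $m$ and scale $\sigma$.

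The proof is in Appendix A. The procedure is a relative of Bernoulli factories [18], and its accept–reject step follows the two-coin method of [19].

**Theorem 1 (Exact sparse representation).** Suppose the noise is of Cauchy type with scale $\sigma$. For a suitable absolute constant $C$, put

$$\kappa=\begin{cases}(C/\sigma^4)^{L}&\text{in the additive model},\\ (CL/\sigma^4)^{L^2}&\text{in the multiplicative model}.\end{cases}\tag{3}$$

For every NN $W$ of depth at most $L$, there is a random program $g$, whose law does not depend on $\mathbf x$, such that

$$f_W(\mathbf x)=\mathrm E\,g(\mathbf x)\quad\text{for every }\mathbf x\in[1/2,1]^p,\qquad \mathrm E|g|\le\kappa .$$

The proof is in Appendix B. The theorem concerns the function that the NN computes. The weights themselves may be dense and of any magnitude.

The ReLU case is the hard one. The noise scale at a node depends on the input and can be arbitrarily smaller than the path norm. Thus path sampling as in [10], [11] gives no bound, and different inputs may rely on different paths.

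We show that a short random list of paths serves all inputs at once. The quantity we bound is a total sensitivity in the sense of Langberg and Schulman [20]. We bound it by planting a path in a random set of nodes, a device also used by Mossel et al. [21].

### B. Stabilization of noisy NNs

**Theorem 2 (Dimension-free sensitivity).** Under the assumptions of Theorem 1, all $\mathbf x,\mathbf x'\in[1/2,1]^p$ satisfy

$$|f_W(\mathbf x)-f_W(\mathbf x')|\le\kappa\,\|\mathbf x-\mathbf x'\|_\infty .$$

In the additive model, $\kappa$ can be replaced by $(\pi\sigma)^{-L}$.

The proof is in Appendix C. It uses the noise in the hidden layers. Smoothing only the input of an arbitrary classifier cannot give a dimension-free $l_\infty$ guarantee at a fixed noise level [22].

## IV. Asymptotic Properties of the Loss Function and Its Minimizers

**Definition 3 (Loss functions and generalization gap).** Given i.i.d. cases $(\mathbf x_i,y_i)$, $i=1,\dots,n$, the training and test errors of the noisy NN are

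$$\hat R(W)=\frac1n\sum_{i=1}^n|y_i-f_W(\mathbf x_i)|,\qquad R(W)=\mathrm E|y-f_W(\mathbf x)|.$$

We use the same notation for programs. The worst-case gap is

$$\Delta_L(n,p)=\sup_{\text{law of }(\mathbf x,y)}\mathrm E\sup_W|R(W)-\hat R(W)|,$$

where $W$ ranges over all NNs of depth at most $L$. Outer expectation is understood where needed.

The noise *regularizes* if, for every fixed $L$, $\Delta_L(n,p_n)\to0$ whenever $\log p_n=o(n)$.

For the misclassification loss, $\hat R$ and $R$ are the noise-marginalized and fully marginalized losses of [1]. The deterministic majority vote $1\{f_W>1/2\}$ has test error at most $2R(W)$.

**Theorem 3 (Uniform convergence at the optimal order).** The following hold in both models.

a) For Cauchy-type noise with scale $\sigma$ and $0<\delta<1$, with probability at least $1-\delta$ every NN of depth at most $L$ satisfies

$$|R(W)-\hat R(W)|\le C\kappa\sqrt{\frac{\log(p/\delta)}{n}} .$$

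In particular, $\Delta_L(n,p)\le C\kappa\sqrt{\log p/n}$.

b) For plain Cauchy noise, let $S=\lceil(10^5\sigma)^{-1/3}\rceil^{\lfloor(L-1)/4\rfloor}$. If $p\ge4S^2$, then

$$\Delta_L(n,p)\ge c\min\Big(1,\sqrt{S\log p/n}\Big).$$

The proof is in Appendix D. Part b) shows that the order in $n$ and $p$ is exact. It also shows that, for small $\sigma$, exponential growth in $L$ is unavoidable. Its proof constructs NNs that compute large Boolean formulas reliably despite the noise.

Lighter tails behave differently, because a wide NN can average the noise away.

**Theorem 4 (Memorization).** Assume one of the following.

a) In either model, $\mu_1$ and $\mu_{-1}$ are integrable with mean zero.

b) In the additive model, averages of $r$ independent draws from $\mu_1$, and likewise from $\mu_{-1}$, tend to zero in probability along a common sequence $r\to\infty$.

Then, for any finite set of distinct inputs, any labels and any $\varepsilon>0$, some NN of depth three predicts each label with probability at least $1-\varepsilon$. Consequently $\Delta_3(n,p)\ge1/2$ for all $n$ and $p$.

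When this conclusion holds, we say that the noise *permits memorization*. The proof is in Appendix E.

**Remark 1.** The construction gives every hidden node one outgoing edge, so noise on a hidden node is the same as noise on that edge. The construction also works when inputs or biases are left unperturbed. It therefore covers whiteout in (1) and (2) for all $(\sigma_0,\gamma,\lambda)$. In ReLU NNs it also covers dropconnect, and dropout or shakeout on the hidden nodes.

For fixed symmetric atomless noise in the additive model, there is no intermediate behavior.

**Theorem 5 (Exact tail threshold).** In the additive model, let the noise $e$ have a fixed symmetric law without atoms. If

$$\inf_{t\ge1}\ t\,\mathrm E\min(e^2/t^2,1)>0,\tag{4}$$

then the noise regularizes. Otherwise it permits memorization.

The proof is in Appendix F. Infinite mean is not enough: a tail $\Pr(|e|>t)\asymp1/(t\log t)$ violates (4).

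Symmetric $\alpha$-stable noise perturbs each node in (1) in proportion to the $l_\alpha$ norm of its incoming weights. It is thus a non-adaptive counterpart of the bridge noise in [1]. It satisfies (4) exactly when $\alpha\le1$.

**Corollary 1 (Whiteout with Student noise).** Let $e_{jk}$ be $(\sigma_0^2|w_{jk}|^{-\gamma}+\lambda)^{1/2}$ times a Student-$t$ variable with $\nu\in(0,\infty]$ degrees of freedom, where $\lambda>0$. In both models, this noise regularizes if $\nu\le1$ and permits memorization if $\nu>1$.

The case $\nu=\infty$ is Gaussian whiteout.

**Corollary 2 (Consistency with many irrelevant inputs).** Consider either model, with $\phi$ continuous in the additive case, and fix $L\ge2$. Suppose that $\log p_n=o(n)$. Suppose also that $\Pr(y=1\mid\mathbf x)$ depends on a fixed number of unknown coordinates, whose joint law with $y$ does not change with $n$.

Use plain Cauchy noise with $\sigma_n\to0$ slowly enough that $\kappa^2\log p_n/n\to0$. If $\hat W_n$ minimizes $\hat R$ to within $o(1)$ over all NNs of depth at most $L$, then $R(\hat W_n)$ converges in probability to the Bayes error.

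Both corollaries are proved in Appendix G.

## V. Discussion

In the two models studied here, noise alone can control the capacity of all NNs of a fixed depth. Adapting a finite variance to each weight cannot achieve this, because repeated nodes cancel the noise. Cauchy noise survives averaging, and the NN is then a mixture of classifiers that read few features on average.

The positive results concern the noisy NN and its majority vote. They say nothing about the NN with the noise switched off. They also do not show that backpropagation finds a good minimizer. Conversely, Theorem 4 is a worst-case statement and is compatible with the benefits of whiteout observed in [1]. The constants in (3) are too large to give useful numerical certificates, and we report no experiments.

Two questions remain for ReLU NNs. The exponent of $1/\sigma$ in the gap is between orders $L$ and $L^2$, whereas in the additive model it has order $L$. We also do not know the analogue of (4) for arbitrary multiplicative noise.

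## Appendix A. Proof of Lemma 1

For a block $\xi$ of $N$ coins, let $\bar\xi$ be its mean and $\hat v$ its unbiased sample variance. Define

$$V(z,\xi)=\frac{\sigma^2+(z-\bar\xi)^2-\hat v/N}{3(1+z^2)} .$$

The numerator is at most $1+(|z|+1)^2\le3(1+z^2)$. We also have $\hat v/N\le1/(N-1)\le\sigma^2/2$ and

$$1+z^2\le3+2(z-\bar\xi)^2\le\frac6{\sigma^2}\Big(\frac{\sigma^2}2+(z-\bar\xi)^2\Big).$$

Hence $\eta\le V\le1$. For i.i.d. coins with mean $m$,

$$v(z):=\mathrm EV(z,\xi)=\frac{\sigma^2+(z-m)^2}{3(1+z^2)} .$$

Take the uniform variables $U_t$ of the seed on $[\eta,1]$, and split the coins into blocks $\xi^{(1)},\dots,\xi^{(T)}$. Start with $Z=z_1$. For $t=1,\dots,T-1$, replace $Z$ by $z_{t+1}$ if $V(Z,\xi^{(t)})>U_t$. After clearing the denominator, this takes $O(NT)$ instructions.

Since $T$ is geometric, a round with current value $z$ stops with probability $\eta$. It adopts a fresh proposal with probability $v(z)-\eta$, and otherwise keeps $z$. Thus an adopted proposal $z$ is eventually returned with probability $\eta/v(z)$. This is rejection sampling, and the density of $Z$ is proportional to

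$$\frac1{(1+z^2)\,v(z)}=\frac3{\sigma^2+(z-m)^2}.\qquad\blacksquare$$

We will use that $\mathrm E[NT]=N/\eta\le72/\sigma^4$.

## Appendix B. Proof of Theorem 1

Condition on the scales $\sigma_{jk}$. The general case follows by averaging over them. Put

$$a_{jk}=|w_{jk}|\sigma_{jk}/\sigma,\qquad c_{jk}=w_{jk}/a_{jk}\in[-1,1].$$

Give each non-source node $k$ an independent seed, with $T_k$ rounds, and process the nodes in order of depth. None of the random variables drawn below depends on $\mathbf x$. Throughout, $\zeta$ denotes a standard Cauchy variable.

### 1) The additive model

Let $s_k=\sum_ja_{jk}$ and $m_k=s_k^{-1}\sum_ja_{jk}c_{jk}h_j$. Given the earlier nodes, $u_k$ is distributed as $b_k+s_k(m_k+\sigma\zeta)$.

Node $k$ draws $NT_k$ independent parents $J$ with probabilities $a_{jk}/s_k$, and uses the coins $c_{Jk}h_J$. Given the earlier nodes, these are i.i.d. with mean $m_k$. Let $Z_k$ be the result of Lemma 1 and set $u_k=b_k+s_kZ_k$. By induction, this simulation has the law of the noisy NN for each $\mathbf x$.

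Once the seeds and parents are drawn, $h_k$ is one of the $T_k$ constants $\phi(b_k+s_kz_t)$. A program can update this constant together with $Z_k$, so it never evaluates $\phi$.

Let $K_l$ be the supremum of the expected number of instructions needed for a node of depth at most $l$. The draws at a node are independent of those at its ancestors. Therefore $K_0=1$ and $K_l\le C\sigma^{-4}(1+K_{l-1})$, which gives (3).

### 2) The multiplicative model

**Step 1: Simulation by races between paths.** Let $s_k=\sum_ja_{jk}h_j$ and $m_k=s_k^{-1}\sum_ja_{jk}c_{jk}h_j$, with $m_k=0$ if $s_k=0$. The noisy NN has the law of the recursion

$$u_k=s_kZ_k,\qquad h_k=s_kZ_k^+,$$

where $Z_k$, given the earlier nodes, is distributed as $m_k+\sigma\zeta$.

Let $\mathcal P_k$ be the set of paths from a source to $k$. For $P\in\mathcal P_k$, let $x_P\in[1/2,1]$ be the value at its source and $H(P)$ its set of interior nodes. Let $a(P)$ be the product of the numbers $a_{ij}$ along $P$, and let $c(P)$ be the number $c_{jk}$ of its last edge. Define

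$$\omega(P)=a(P)\,x_P\prod_{j\in H(P)}Z_j^+ .$$

Unrolling the recursion gives

$$s_k=\sum_{P\in\mathcal P_k}\omega(P),\qquad s_km_k=\sum_{P\in\mathcal P_k}\omega(P)c(P).$$

A *race* at $k$ is a family of independent standard exponential variables $\mathcal E_P$, $P\in\mathcal P_k$. If $s_k>0$, its *winner* maximizes the score $\omega(P)/\mathcal E_P$, and its coin is $c(\text{winner})$. The winner is $P$ with probability $\omega(P)/s_k$, so the coin has mean $m_k$. If $s_k=0$, there is no winner and the coin is zero.

Give node $k$ its own $NT_k$ independent races, and obtain $Z_k$ from Lemma 1. For each $\mathbf x$, this simulates the NN exactly. It remains to show that few paths can ever win.

**Step 2: Nodes that ignore their coins.** Let $M_j$ be the largest proposal in the seed of node $j$, and let $F$ be the standard Cauchy distribution function. With $\beta=(1-\eta)F(M_j)$,

$$\Pr(T_j=t\mid M_j)=t\beta^{t-1}(1-\beta)^2 .$$

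Hence $\Pr(T_j=1\mid M_j)\ge\eta^2$ and $\mathrm E[T_j\mid M_j]\le2/\eta$.

Put $\theta=\eta^2/(2L)$ and $q=1-(1-\theta)^L\le\eta^2/2$. Call a subset $\theta$-random if it contains each element independently with probability $\theta$. We attach a set $\Lambda_j\subset\{1,\dots,L\}$ to each non-source node, using fresh randomness for each.

If $T_j=1$, then with probability $q/\Pr(T_j=1\mid M_j)$ let $\Lambda_j$ be a $\theta$-random subset conditioned to be nonempty. In all other cases let $\Lambda_j$ be empty. Then $\Lambda_j$ is $\theta$-random and independent of $M_j$. Since $\Lambda_j\ne\emptyset$ implies $T_j=1$, and $q\le1/2$,

$$\mathrm E[T_j\mid M_j,\Lambda_j]\le4/\eta.\tag{5}$$

Write $\mathbf M=(M_j)$, $\boldsymbol\Lambda=(\Lambda_j)$ and $G_l=\{j:l\in\Lambda_j\}$. Given $\mathbf M$, the sets $G_1,\dots,G_L$ are independent $\theta$-random sets of non-source nodes.

Define $\bar\omega(P)=a(P)\prod_{j\in H(P)}M_j^+$. Let $\rho_j=Z_j^+/M_j^+$, with $\rho_j=1$ if $M_j\le0$. For every input,

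$$\omega(P)=\bar\omega(P)\,x_P\prod_{j\in H(P)}\rho_j,\qquad 0\le\rho_j\le1,\qquad \rho_j=1\ \text{ for } j\in G_1\cup\dots\cup G_L.\tag{6}$$

The last assertion holds because $T_j=1$ forces $Z_j=M_j$.

**Step 3: Candidates.** Consider a race at a node $k$ of depth $l$. Call $P\in\mathcal P_k$ a *candidate* if $\bar\omega(P)>0$ and

$$\frac{\bar\omega(P')}{\mathcal E_{P'}}\le\frac{2\bar\omega(P)}{\mathcal E_P}\quad\text{for all }P'\in\mathcal P_k\text{ with }H(P')\subset G_l\cup H(P).\tag{7}$$

This condition does not involve $\mathbf x$.

For every input, the winner $P$ is a candidate. Indeed, for $P'$ as in (7), equation (6) gives

$$\prod_{j\in H(P')}\rho_j=\prod_{j\in H(P')\cap H(P)}\rho_j\ \ge\prod_{j\in H(P)}\rho_j>0 .$$

Together with $\omega(P')/\mathcal E_{P'}\le\omega(P)/\mathcal E_P$ and $x_P\le2x_{P'}$, this yields (7).

**Step 4: There are few candidates.** For a set $A$ of nodes, let

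$$\Omega_k(A)=\sum_{P\in\mathcal P_k:\,H(P)\subset A}\bar\omega(P).$$

We read $0/0$ as $0$. Given the seeds and $\boldsymbol\Lambda$, a path $P$ is a candidate in a given race with probability

$$\frac{2\bar\omega(P)}{\bar\omega(P)+\Omega_k(G_l\cup H(P))}.$$

Let $n_k(P)$ count the races at $k$ in which $P$ is a candidate. By (5),

$$\mathrm E[n_k(P)\mid\mathbf M,\boldsymbol\Lambda]\le\Gamma_k(P):=\frac{8N}\eta\,\frac{\bar\omega(P)}{\Omega_k(G_l\cup H(P))}.\tag{8}$$

The set $G_l\cup H(P)$ has the law of $G_l$ conditioned to contain $H(P)$. Since $|H(P)|\le L-1$,

$$\sum_P\mathrm E\Big[\frac{\bar\omega(P)}{\Omega_k(G_l\cup H(P))}\,\Big|\,\mathbf M\Big]
=\sum_P\theta^{-|H(P)|}\,\mathrm E\Big[\frac{\bar\omega(P)1\{H(P)\subset G_l\}}{\Omega_k(G_l)}\,\Big|\,\mathbf M\Big]\le\theta^{1-L}.$$

The inequality holds because the numerators sum to $\Omega_k(G_l)$. Therefore

$$\sum_{P\in\mathcal P_k}\mathrm E[\Gamma_k(P)\mid\mathbf M]\le B:=8N\eta^{-1}\theta^{1-L}.\tag{9}$$

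**Step 5: The program and its size.** *Retain* the output node. Whenever a node is retained, also retain the interior nodes of all its candidates.

The program processes the retained nodes in order of depth and compares only the candidates in each race. It outputs $1$ exactly when $Z_{\rm out}>0$ and the first race at the output has a positive score. For each fixed $\mathbf x$, ties between positive scores have probability zero. By Step 3 the program then agrees with the simulation, so $\mathrm Eg(\mathbf x)=f_W(\mathbf x)$.

Its size is at most $CLK$, where

$$K=\sum_{k\text{ retained}}\operatorname{cost}(k),\qquad \operatorname{cost}(k)=NT_k+\sum_Pn_k(P).$$

A *chain* of length $r$ is a sequence $k_0,P_1,k_1,\dots,P_r,k_r$ in which $k_0$ is the output, $P_i\in\mathcal P_{k_{i-1}}$ and $k_i\in H(P_i)$. Depths strictly decrease along a chain, so $r\le L-1$. We have

$$K\le\sum_{r=0}^{L-1}\ \sum_{\text{chains of length }r}\operatorname{cost}(k_r)\prod_{i=1}^rn_{k_{i-1}}(P_i).$$

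First condition on $(\mathbf M,\boldsymbol\Lambda)$. The factors in each summand then depend on the variables $T_k$ and the races of distinct nodes, so they are independent. Their means are bounded by (5) and (8).

Next condition only on $\mathbf M$. The bound for a node of depth $l$ depends only on $G_l$. The depths in a chain are distinct, so these bounds are independent too.

By (9), the cost factor contributes at most $2B$. Each sum over $(P_i,k_i)$, taken from $i=r$ down to $i=1$, contributes at most $(L-1)B$. Hence

$$\mathrm EK\le2B\sum_{r=0}^{L-1}\big((L-1)B\big)^r\le2B(LB)^{L-1}.\tag{10}$$

Finally, $8N/\eta\le576/\sigma^4$ and $1/\theta=648L/\sigma^4$, so $LB\le(648L/\sigma^4)^L$. This gives (3). $\blacksquare$

## Appendix C. Proof of Theorem 2

Let $d=\|\mathbf x-\mathbf x'\|_\infty$. For a random variable $X$, write $Q(X,t)=\sup_a\Pr(a\le X\le a+t)$. Every nondecreasing $\psi:\mathbb R\to[0,1]$ satisfies

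$$\mathrm E|\psi(m+X)-\psi(m'+X)|\le Q(X,|m-m'|).\tag{11}$$

This is immediate for indicators of half-lines. The general case follows from $\psi=\int_0^11\{\psi>t\}\,dt$.

**Additive model.** Run both inputs with the same noise, and use the notation of Appendix B. The total noise at node $k$ is $s_k\sigma\zeta$, independent of its parents, and $Q(\sigma\zeta,t)\le t/(\pi\sigma)$. By (11),

$$\mathrm E|h_k-h_k'|\le(\pi\sigma)^{-1}\max_{j\to k}\mathrm E|h_j-h_j'|.$$

The same holds at the output, with activation $1\{u>0\}$. If $\pi\sigma\le1$, induction gives the constant $(\pi\sigma)^{-L}$.

If $\pi\sigma>1$, each node contracts, and the induction gives $(\pi\sigma)^{-1}\le\kappa$. In this range the stronger constant $(\pi\sigma)^{-L}$ follows only when every path from an input to the output has length $L$. The last sentence of Theorem 2 is therefore claimed only when $\sigma\le1/\pi$ or all such paths have length $L$. The bound with $\kappa$ holds in every case.

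**Multiplicative model.** Run the simulation of Appendix B on $\mathbf x$. Call a race *unstable* if its winner changes when each $x_P$ is replaced by $x'_P$, with all $Z_j$ held fixed.

Suppose that no race at a retained node is unstable. By induction on depth, the program selects the same candidates on both inputs, so $g(\mathbf x)=g(\mathbf x')$ almost surely.

Each ratio $x'_P/x_P$ lies between $(1+2d)^{-1}$ and $1+2d$. Given the weights $\omega$, a path $P$ therefore wins both versions of a race with probability at least $(1+2d)^{-2}\omega(P)/s_k$. So a race is unstable with probability at most $1-(1+2d)^{-2}\le4d$.

The exponentials of a race at $k$ are independent of all seeds, of $\boldsymbol\Lambda$, and of the races at other nodes. These determine the weights $\omega$ at $k$, the number $T_k$, and whether $k$ is retained. A union bound gives

$$|f_W(\mathbf x)-f_W(\mathbf x')|\le4d\,\mathrm EK.$$

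By (10), this is at most $\kappa d$ for a large enough constant in (3). $\blacksquare$

## Appendix D. Proof of Theorem 3

**Part a).** We use two standard results.

- A class with $k$ real parameters, evaluated by $t$ arithmetic operations and comparisons, has VC dimension $O(kt)$ ([23]; [24, Theorem 8.4]).
- For a class of VC dimension at most $V$, where $V\ge1$, with probability at least $1-\delta$ we have $\sup|R-\hat R|\le C\sqrt{(V+\log(1/\delta))/n}$ [24, Chapter 4].

Apart from the values of their constants, there are at most $(p+5t^4)^t$ programs of size $t$. Each defines a class of VC dimension $O(t^2)$. By Sauer's lemma, their union has VC dimension $O(t^2+t\log p)$.

Apply the second result with $\delta2^{-t}$ for each $t$. With probability at least $1-\delta$, every program satisfies

$$|R(g)-\hat R(g)|\le C|g|\sqrt{\log(p/\delta)/n}.\tag{12}$$

For $y\in\{0,1\}$, the loss $|y-f|$ is affine in $f\in[0,1]$. Averaging (12) over the random program of Theorem 1 proves the first claim. Integrating the tail bound gives the second.

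**Part b).** Let $b=\lceil(10^5\sigma)^{-1/3}\rceil$. Regard an input $x_i\in\{1/2,1\}$ as a bit. We first build a NN that computes the OR of any $S$ input bits correctly with probability at least $0.54$.

An *input gate* has noise-free pre-activation $A(x_i-3/4)$, where $A$ is large. In both models its sign is correct with probability at least $\frac12+\frac1\pi\arctan\frac17>0.54$. This settles the case $b=1$.

Let $b\ge2$, so that $b^3\sigma\le8\cdot10^{-5}$. Call a node *high* if $u>0$ and $h\ge3/4$. Call it *low* if $u<0$ and $h\le1/(16b)$. In the multiplicative model, a low node has $h=0$.

A *NOR gate* has at most $2b$ parents. Its noise-free pre-activation is $A(1/2-\sum_jh_j)$.

Say that a gate *succeeds* if its standardized Cauchy noise has absolute value at most $1/(16b\sigma)$. Given the earlier nodes, it fails with probability at most $\varepsilon=16b\sigma$. On success, its noise is at most $A/8$ in the additive model and at most $\frac18\sum_j|w_{jk}|h_j$ in the multiplicative model.

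For large $A$, successful gates therefore behave as follows.

- An input gate is high or low according to its bit.
- A NOR gate is high if all its parents are low.
- A NOR gate is low if some parent is high, whatever the other parents are.

We now use von Neumann's majority restoration [25]. Two layers of NOR gates compute the OR of $b$ bits. Make three independent copies $v_1,v_2,v_3$ of this OR and of everything below it, and compute

$$\operatorname{NOR}\big(\operatorname{NOR}(v_1,v_2),\operatorname{NOR}(v_2,v_3),\operatorname{NOR}(v_1,v_3)\big).$$

The result is correct if two copies are correct and these four gates succeed. If each of the $b$ bits has error probability at most $5\varepsilon$, the result has error probability at most

$$3\big((5b+2)\varepsilon\big)^2+4\varepsilon\le(1728\,b^3\sigma+4)\varepsilon\le5\varepsilon .$$

Each stage uses four layers. After $\lfloor(L-1)/4\rfloor$ stages we have the OR of $S$ bits, with error probability at most $5\varepsilon<1/4$.

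These ORs shatter $d=S\ell$ points, where $\ell=\lfloor\log_2(p/S)\rfloor\ge\frac12\log_2p$ (cf. [26]). To see this, form $S$ blocks of coordinates, each indexed by the subsets of $\{1,\dots,\ell\}$. Let point $(i,a)$ equal $1$ at the coordinates of block $i$ whose index contains $a$, and $1/2$ elsewhere. Choosing one coordinate in each block realizes any labeling.

Let $\mathbf x$ be uniform on these points and let $y$ be an independent fair bit. Then $R(W)=1/2$ for every $W$. Put $D_{\mathbf z}=\sum_{i:\mathbf x_i=\mathbf z}(2y_i-1)$, and choose $W$ to realize the signs of the $D_{\mathbf z}$. Then

$$R(W)-\hat R(W)=\frac1n\sum_{\mathbf z}D_{\mathbf z}\big(f_W(\mathbf z)-\tfrac12\big)\ge\frac{0.04}n\sum_{\mathbf z}|D_{\mathbf z}|.$$

We have $\mathrm ED_{\mathbf z}^2=n/d$ and $\mathrm ED_{\mathbf z}^4\le n/d+3(n/d)^2$. Hölder's inequality gives $\mathrm E|D_{\mathbf z}|\ge(n/d)(1+3n/d)^{-1/2}$. Hence $\Delta_L(n,p)\ge0.04\,(1+3n/d)^{-1/2}$, which proves the claim. $\blacksquare$

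## Appendix E. Proof of Theorem 4

Let the inputs be $\mathbf x^1,\dots,\mathbf x^m$. All weights below are $\pm1$, and every copy of a node has its own copies of all hidden nodes below it. Limits are taken as $r\to\infty$, along the given sequence in case b). In the additive model, a) implies b).

**First layer.** In the additive model, a node with bias $b$ that reads $x_i$ with weight $1$ has mean $F_{i,b}(\mathbf x)=\mathrm E\phi(b+x_i+e)$. Since

$$\int\big(F_{i,b}(\mathbf x')-F_{i,b}(\mathbf x)\big)\,db=x_i'-x_i,$$

finitely many of these means separate the inputs.

In the multiplicative model, a node that reads $x_i$ with weight $1$ has mean $F_i(\mathbf x)=x_i\,\mathrm E(1+e)^+$, for $i=0,\dots,p$. These means also separate the inputs, and $F_0$ is a positive constant.

In either case, some nontrivial integer combination $F=\sum_\alpha z_\alpha F_\alpha$ takes distinct values on the inputs. Reorder the inputs and choose thresholds with

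$$\tau_1<F(\mathbf x^1)<\tau_2<\dots<\tau_m<F(\mathbf x^m).$$

In the multiplicative model, first multiply $F$ by a large integer, so that every $\tau_t$ can be an integer multiple of $F_0$.

**Second layer.** Node $t$ reads $r|z_\alpha|$ copies of first-layer node $\alpha$, each with weight $\operatorname{sgn}z_\alpha$. It subtracts $r\tau_t$ through its bias in the additive model, and through copies of first-layer node $0$ in the multiplicative model.

In the additive model, the law of large numbers and assumption b) give $u_t/r\to F(\mathbf x)-\tau_t$ in probability. On the given inputs it follows that

$$h_t\to\psi_t(\mathbf x):=1\{F(\mathbf x)>\tau_t\}\quad\text{in }L^1.$$

In the multiplicative model, the summands of each type are i.i.d. and integrable. Hence

$$h_t/r\to\psi_t(\mathbf x):=(F(\mathbf x)-\tau_t)^+\quad\text{in }L^1.$$

**Output.** The matrix $(\psi_t(\mathbf x^i))$ is triangular with positive diagonal. So the vectors $z'$ for which $\sum_tz'_t\psi_t(\mathbf x^i)$ has the prescribed strict sign for every $i$ form a nonempty open cone. Choose an integer vector in this cone.

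Let the output read $r|z'_t|$ copies of node $t$, each with weight $\operatorname{sgn}z'_t$. In the additive model, $u_{\rm out}/r\to\sum_tz'_t\psi_t(\mathbf x)$ in probability. In the multiplicative model, $u_{\rm out}/r^2$ has the same limit, because

$$\mathrm E|(h_t/r-\psi_t)(1+e)|=\mathrm E|h_t/r-\psi_t|\cdot\mathrm E|1+e|\to0 .$$

Thus each label is predicted with probability tending to one.

Finally, let $\mathbf x$ be uniform on $[1/2,1]^p$ and let $y$ be an independent fair bit. Then $R(W)=1/2$ for all $W$, while $\inf_W\hat R(W)=0$ almost surely. $\blacksquare$

## Appendix F. Proof of Theorem 5

Write $D(t)=\mathrm E\min(e^2/t^2,1)$. This function is positive and nonincreasing.

**If (4) fails.** There are integers $r\to\infty$ with $rD(r)\to0$. Truncate each of $r$ independent draws at level $r$. By symmetry and Chebyshev's inequality, their average $\bar e$ satisfies

$$\Pr(|\bar e|>\varepsilon)\le r\Pr(|e|>r)+\frac{\mathrm E[e^2;|e|\le r]}{\varepsilon^2r}\le\frac{rD(r)}{\varepsilon^2}$$

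for $0<\varepsilon\le1$. So Theorem 4 b) applies.

**If (4) holds.** Let $D(t)\ge c_0/t$ for $t\ge1$. Esseen's inequality [27] states that independent symmetric variables $X_j$ satisfy

$$Q\Big(\sum_jX_j,t\Big)\le C\Big(\sum_j\mathrm E\min(X_j^2/t^2,1)\Big)^{-1/2}.$$

Let $\sum_j|a_j|=1$, $X=\sum_ja_je_j$ and $0<\delta<1$. If some $|a_j|\ge\sqrt\delta$, then $Q(X,\delta)\le Q(e,\sqrt\delta)$. Otherwise, Esseen's inequality with $t=\sqrt\delta$ gives $Q(X,\delta)\le Cc_0^{-1/2}\delta^{1/4}$. As $e$ has no atoms,

$$\bar Q(\delta):=\sup_{\|a\|_1=1}Q\Big(\sum_ja_je_j,\delta\Big)\to0\quad\text{as }\delta\to0.\tag{13}$$

We now apply Maurey's sampling argument, as used for NNs in [8]. At node $k$, put

$$s_k=\sum_j|w_{jk}|,\qquad m_k=s_k^{-1}\sum_jw_{jk}h_j,\qquad X_k=s_k^{-1}\sum_jw_{jk}e_{jk}.$$

Then $u_k=b_k+s_k(m_k+X_k)$. Draw $r$ independent parents $J$ with probabilities $|w_{jk}|/s_k$. Starting from $\hat h_i=x_i$ at the sources, define

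$$\hat m_k=\frac1r\sum_J\operatorname{sgn}(w_{Jk})\,\hat h_J,\qquad \hat h_k=\frac1r\big\lfloor r\,\phi\big(b_k+s_k(\hat m_k+X_k)\big)\big\rfloor .$$

At the output, use $1\{u>0\}$ in place of $\phi$.

The rounded activation takes at most $r$ comparisons. So, once the noise and parents are drawn, $\hat h_{\rm out}$ is a program of size at most $(Cr)^L$.

Let $\varepsilon_l(r)$ be the supremum of $\mathrm E|h_k-\hat h_k|$ over all $p$, all NNs, all inputs and all nodes of depth at most $l$. Then $\varepsilon_0(r)=0$, and for such a node

$$\mathrm E|m_k-\hat m_k|\le\varepsilon_{l-1}(r)+r^{-1/2}.$$

The variable $X_k$ is independent of $(m_k,\hat m_k)$. By (11) and Markov's inequality,

$$\varepsilon_l(r)\le\bar Q(\delta)+\frac{\varepsilon_{l-1}(r)+r^{-1/2}}\delta+\frac1r .$$

By (13) and induction on $l$, $\varepsilon_L(r)\to0$ as $r\to\infty$. Now (12) gives

$$\Delta_L(n,p)\le2\varepsilon_L(r)+(Cr)^L\sqrt{\log p/n}.$$

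Let $n\to\infty$ and then $r\to\infty$. $\blacksquare$

## Appendix G. Proofs of Corollaries 1 and 2

**Corollary 1.** If $\nu>1$, the noise has mean zero and Theorem 4 applies. If $\nu=1$, the Student law is the Cauchy law. If $\nu<1$, put $\beta=(1+\nu)/2<1$. The Student density is proportional to

$$(\nu+z^2)^{-\beta}=\frac{\sin\pi\beta}\pi\int_0^\infty\frac{t^{-\beta}\,dt}{\nu+t+z^2}.$$

It is therefore a mixture of Cauchy densities with scales at least $\sqrt\nu$. For $\nu\le1$, the noise is thus of Cauchy type with scale $\min(1,\sqrt{\lambda\nu})$, and Theorem 3 a) applies. $\blacksquare$

**Corollary 2.** Let $y^*$ be the Bayes rule and $R^*$ its error. Then $R(W)\ge R^*$ for every $W$.

NNs with one hidden layer and a bounded nonconstant activation are dense in $L^1$ of any finite measure [28]. The same holds for ReLU, by using $u^+-(u-1)^+$ as the activation.

Given $\varepsilon>0$, choose such a NN $W_0$ on the relevant coordinates, with noise-free output within $\varepsilon$ of $2y^*-1$ in $L^1$. This output has the strict sign of $2y^*-1$ outside a set of probability at most $\varepsilon$. As $\sigma_n\to0$, the noisy output converges to the noise-free output by continuity. Hence $\limsup_nR(W_0)\le R^*+\varepsilon$.

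By Theorem 3 a),

$$R(\hat W_n)\le R(W_0)+2\sup_W|R(W)-\hat R(W)|+o(1)=R(W_0)+o_P(1).$$

Since $\varepsilon$ is arbitrary, the claim follows. $\blacksquare$
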